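\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Had}{\mathcal{F}}
\newcommand{\spam}{\epsilon_{\mathrm{SPAM}}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\supp}{supp}

\title{Learning $k$-body Hamiltonians via hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Flammia, Preskill and Tong proved that a $k$-body Hamiltonian with $M$ unknown Pauli terms can be learned to $\ell^p$ error $\epsilon$, for $1\le p\le 2$, in total evolution time $\Ot(9^kM^{1/p+1/2}/\epsilon)$, by non-adaptive experiments that tolerate SPAM errors. Their proof rests on the restricted isometry property of subsampled Hadamard matrices and on the theory of $\ell^1$ minimization. We give a short, self-contained proof that needs neither. We run the same kind of experiments on the bit strings of a random subspace, so that a Hadamard transform of size $\OO(M)$ sorts the coefficients into buckets. Each coefficient is then estimated by a median, and Parseval's identity controls the noise. The argument also lowers $9^k$ to $3^{3k/2}$ and leaves one logarithmic factor in the evolution time, independent of $\epsilon$.
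\end{abstract}

\section{Introduction}

To calibrate a quantum device, one has to find out which interactions it contains and how strong they are. When the information comes from dynamics, the main cost is the total time for which the device evolves. The best possible dependence of this time on the precision $\epsilon$ is $1/\epsilon$, the Heisenberg limit.

On a lattice the problem can be cut into small pieces. When any $k$ qubits may interact, a few terms must be found among many candidates with no help from geometry. Ma, Flammia, Preskill and Tong \cite{MFPT24} did this at the Heisenberg limit by a reduction to compressed sensing. We show that an elementary hashing argument suffices.

\paragraph{Main results.}
Let $H=\sum_P\mu_PP$ act on $n$ qubits and have at most $M$ Pauli terms, each of weight at most $k$ and with $|\mu_P|\le1$. The main theorem of \cite{MFPT24} (Theorem~8 there) learns $\mu$ to $\ell^p$ error $\epsilon$, $1\le p\le2$, with probability $1-\delta$. It uses $\Ot(3^kM)$ independent non-adaptive experiments, each with a GHZ input and single-qubit control. It tolerates state preparation and measurement (SPAM) error $1/(3\sqrt2)$, and its other costs are listed in Table~\ref{tab}. The symbol $\Ot$ hides factors polylogarithmic in $n$, $M$, $1/\delta$, $1/\epsilon$ and $2^k$. We prove the whole of this statement, with slightly better parameters.

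\begin{thm*}[Informal version of Theorem~\ref{thm:main}]
Under SPAM error at most $1/4$, the coefficients can be learned to $\ell^p$ error $\epsilon$ with probability $1-\delta$ from $\Ot(3^kM)$ independent non-adaptive experiments of the kind used in \cite{MFPT24}, in total evolution time
\[
T=\OO\!\left(\frac{3^{3k/2}M^{1/p+1/2}}{\epsilon}\log\frac D\delta\right).
\]
Here $D\le(3n+1)^k$ is the number of candidate terms.
\end{thm*}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & \cite{MFPT24} & This work\\
\midrule
Reason for recovery & restricted isometry property & Parseval's identity\\
Decoder & one convex program per basis & medians, then keep the $M$ largest\\
Total evolution time & $\Ot(9^kM^{1/p+1/2}/\epsilon)$ & $\OO(3^{3k/2}M^{1/p+1/2}\log(D/\delta)/\epsilon)$\\
Interval between pulses & $\Omega\big(3^{-k}\epsilon/(M^{1/p+3/2}\log(M/\delta))\big)$ & $\Theta(3^{-k/2}\epsilon/M^{1/p+3/2})$\\
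\bottomrule
\end{tabular}
\caption{The two proofs and their guarantees.}\label{tab}
\end{table}

\paragraph{Techniques.}
The experiments measure energy gaps indexed by bit strings $b\in\F_2^n$. Up to a constant, these gaps are the Hadamard transform of a sparse coefficient vector. In \cite{MFPT24} the strings are sampled independently. Recovery then depends on two results quoted from \cite{FR13}: the restricted isometry property (RIP) for bounded orthonormal systems, which is proved there by chaining, and the stability of $\ell^1$ minimization under the RIP.

We let $b$ run over a random subspace with $\OO(M)$ points. The Hadamard transform on this subspace adds the coefficients into random buckets. A term that is alone in its bucket can be read off, with no interference from the other terms.

What remains is the measurement noise. SPAM errors are biases and need not average out, so gaps measured to accuracy $\eta$ may leave an error of order $\eta$ in a single bucket. Charging this much to every coefficient would lose a factor $\sqrt M$. Parseval's identity says that the squared errors of all the buckets \emph{together} are only $\eta^2$. Lemma~\ref{lem:quartile} transfers this bound from buckets to coefficients.

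\paragraph{Prior work.}
The experiments and the random choice of basis are taken from \cite{MFPT24}. Hamiltonian reshaping is due to Huang, Tong, Fang and Su \cite{HTFS23}, and its error analysis is that of qDRIFT \cite{Cam19}. Our frequency estimator is robust phase estimation \cite{HBB09,KLY15}, with the usual analysis by the first failed stage (see also \cite{BG20}). We include full proofs for both tools.

Subspace sampling goes back to the Goldreich--Levin theorem \cite{GL89}. It underlies sparse Hadamard transforms \cite{SHV13,LBPR15}, including that of Cheraghchi and Indyk \cite{CI15}, which allows arbitrary supports. It has been applied to Pauli noise \cite{HYF20} and to Hamiltonians \cite{YSHY22}, with peeling decoders and an assumption that the support is random. Ma et al.\ set this approach aside because of that assumption and because they saw it as unable to reach the Heisenberg limit. Neither obstacle arises with the decoder used here, which is the median estimator of CountSketch \cite{CCF02} followed by the customary truncation \cite{CM06}. Medians of hashed Fourier coefficients appear in \cite{HIKP12}, and quantile bounds on such medians in \cite{Kap17}. Our contribution is to show, through Lemma~\ref{lem:quartile}, that these classical tools give the full theorem.

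Among later works, Shin and Tong \cite{ST26} obtain evolution time $\Ot(M/\epsilon)$ for $p=2$ and fixed $k$, with multi-qubit control and a much longer interval between pulses. They sample the basis and the bit string together and apply the RIP once. Xu, Liu and Chen \cite{XLC26} also find the support by compressed sensing. Abbas et al.\ \cite{ACE25} need neither the RIP nor a bound on $k$, because they isolate one term at a time in the dynamics. Their bound is $\Ot(M/\epsilon)$ in $\ell^\infty$, which converts to $\Ot(M^{1/p+1}/\epsilon)$ in $\ell^p$. We know of no earlier proof of the theorem that avoids the RIP.

\section{Overview}

\paragraph{Background.}
Random pulses remove the part of $H$ that is off-diagonal in a chosen product basis (Lemma~\ref{lem:reshape}). A frequency can be estimated from biased samples at doubling times (Lemma~\ref{lem:freq}). These two standard facts are proved in the appendices. Together they measure one energy gap to root-mean-square error $\eta$ in time $\OO(1/\eta)$ (Lemma~\ref{lem:gap}).

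\paragraph{The Hamiltonian learning protocol.}
One round measures $\OO(M)$ gaps in a random basis and casts a vote for each coefficient that is visible in that basis. Lemma~\ref{lem:quartile} bounds the typical errors of the votes, and Theorem~\ref{thm:main} follows by taking medians. Apart from the inequalities of Markov, Hoeffding and H\"older, Taylor's theorem and Parseval's identity, we use only basic properties of quantum channels.

\section{Notations}

Let $\PP$ be the set of $n$-qubit Pauli operators of weight between $1$ and $k$, and let $D=|\PP|$. Each is a product of $k$ factors of weight at most one, so $D\le(3n+1)^k$. For a Pauli operator $P$, the string $c_P\in\F_2^n$ marks the qubits on which $P$ acts nontrivially.

For a basis $\beta\in\{x,y,z\}^n$, let $\K_\beta$ be the group of Pauli operators whose $i$th factor is $I$ or $\sigma^{\beta_i}$ for every $i$. The map $P\mapsto c_P$ is injective on $\K_\beta$. If $\beta$ is uniformly random, then
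\begin{equation}\label{eq:visible}
\Pr[P\in\K_\beta]\ge3^{-k}\qquad\text{for every }P\in\PP.
\end{equation}
For $b\in\F_2^n$, let $\ket b_\beta$ be the product state whose $i$th qubit has $\sigma^{\beta_i}$-eigenvalue $(-1)^{b_i}$. Thus $P\ket b_\beta=(-1)^{c_P\cdot b}\ket b_\beta$ for $P\in\K_\beta$.

For $f:\F_2^m\to\mathbb R$, the Hadamard transform and Parseval's identity are
\[
\Had f(w)=2^{-m}\sum_z(-1)^{w\cdot z}f(z),\qquad
\sum_w\Had f(w)^2=2^{-m}\sum_zf(z)^2 .
\]
We write $x_S$ for the restriction of a vector $x$ to a set $S$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm.

\section{Background}

\subsection{Hamiltonian reshaping}

A \emph{reshaping step} of length $\tau$ applies $Qe^{-iH\tau}Q$ with a fresh uniform $Q\in\K_\beta$. Let $\mathcal U$ be the resulting channel, averaged over $Q$. Repeating it approximates evolution under
\[
H_\beta=\sum_{P\in\K_\beta}\mu_PP .
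\]

\begin{lem}[Hamiltonian reshaping]\label{lem:reshape}
Let $H=\sum_P\mu_PP$ with $\sum_P|\mu_P|\le M$, and let $t/\tau$ be a positive integer. For every state $\rho$,
\[
\big\|\mathcal U^{t/\tau}(\rho)-e^{-iH_\beta t}\rho\,e^{iH_\beta t}\big\|_1\le4M^2t\tau .
\]
\end{lem}
The proof is in Appendix~\ref{app:reshape}.

\subsection{Robust frequency estimation}

\begin{lem}[Robust frequency estimation]\label{lem:freq}
Let $t_j=2^jt_0$ with $t_0>0$, and let $|\theta|\le1/t_0$. For each $j=0,\dots,J$, suppose we have two batches of $300(J-j+1)$ independent $\pm1$ samples. Suppose that each sample has mean within $3/8$ of $\cos\theta t_j$ in the first batch, and within $3/8$ of $\sin\theta t_j$ in the second. Then we can compute $\hat\theta$ with $\E(\hat\theta-\theta)^2\le(12/t_J)^2$.
\end{lem}
The proof is in Appendix~\ref{app:freq}.

\section{The Hamiltonian learning protocol}

\begin{defn}\label{def:ham}
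A \emph{$k$-body Hamiltonian with $M$ terms} is $H=\sum_{P\in\PP}\mu_PP$, where $\mu\in[-1,1]^{\PP}$ has at most $M$ nonzero entries.
\end{defn}
An identity term would not affect the dynamics, so we omit it. We set $\mu_P=0$ for $P\notin\PP$ and assume $1\le M\le D$.

\subsection{The experimental setup}

The experiments and the SPAM model are those of \cite{MFPT24}. Fix $\beta$ and $b\ne0$, and write operators in the basis $\beta$. Let $X$ be the product of the bit flips on the qubits with $b_i=1$. Let $Y$ be the same product with its first flip replaced by $\left(\begin{smallmatrix}0&-i\\ i&0\end{smallmatrix}\right)$. Both can be measured one qubit at a time.

\begin{defn}\label{def:exp}
A \emph{$(\beta,b,t,\tau)$-phase estimation experiment} prepares $(\ket0_\beta+\ket b_\beta)/\sqrt2$, applies $t/\tau$ reshaping steps of length $\tau$, and measures $X$ or $Y$. Its evolution time is $t$. Unknown channels $\mathcal E_{\rm prep}$ and $\mathcal E_{\rm meas}$, which may depend on the settings of the experiment, act after the preparation and before the measurement. They satisfy
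\[
\|\mathcal E_{\rm prep}-\mathcal I\|_\diamond+\|\mathcal E_{\rm meas}-\mathcal I\|_\diamond\le\spam .
\]
Given their settings, different experiments have independent outcomes.
\end{defn}

The states $\ket b_\beta$ and $\ket0_\beta$ are eigenstates of $H_\beta$, and the gap between their energies is
\begin{equation}\label{eq:gap}
\theta_\beta(b)=\sum_{P\in\K_\beta}\mu_P\big((-1)^{c_P\cdot b}-1\big)\in[-2M,2M].
\end{equation}

\begin{lem}[Estimating one gap]\label{lem:gap}
Let $\spam\le1/4$ and $0<\eta\le M$. For any $\beta$ and $b$, we can estimate $\theta_\beta(b)$ with mean squared error at most $\eta^2$ from $\OO(\log^2(2M/\eta))$ non-adaptive experiments of total evolution time $\OO(1/\eta)$. They use a step $\tau=\Theta(\eta/M^2)$ that depends only on $\eta$ and $M$.
\end{lem}

\begin{proof}
If $b=0$, output $0$. Otherwise put $\theta=\theta_\beta(b)$ and
\[
J=\lceil\log_2(24M/\eta)\rceil,\qquad t_j=\frac{2^j}{2M}\quad(0\le j\le J),\qquad\tau=\frac{2^{-J}}{16M}.
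\]
Then $t_j/\tau$ is an integer and $4M^2t_j\tau\le1/8$. Exact evolution under $H_\beta$ for time $t_j$ would give $(\ket0_\beta+e^{-i\theta t_j}\ket b_\beta)/\sqrt2$, up to a phase. In this state $X$ has mean $\cos\theta t_j$ and $-Y$ has mean $\sin\theta t_j$. By Lemma~\ref{lem:reshape}, the state actually measured differs from it by at most $1/8+\spam\le3/8$ in trace norm, so both means change by at most $3/8$.

Lemma~\ref{lem:freq} now gives the required accuracy, since $12/\eta\le t_J\le24/\eta$. It uses $\OO(J^2)$ experiments, of total evolution time $\sum_j600(J-j+1)t_j\le2400\,t_J$.
\end{proof}

\subsection{Hashing the coefficients}

Let $m=\lceil\log_2(16M)\rceil$. One \emph{round} consists of three steps.
\begin{enumerate}
\item Draw a basis $\beta\in\{x,y,z\}^n$ and a matrix $A\in\F_2^{m\times n}$, uniformly and independently.
\item For each $z\in\F_2^m$, obtain an estimate $y(z)$ of $\theta_\beta(A^{\top}z)$ from Lemma~\ref{lem:gap}.
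\item For each $P\in\PP\cap\K_\beta$, cast the \emph{vote} $v_P=\Had y(Ac_P)$.
\end{enumerate}
We call $Ac_P$ the \emph{bucket} of $P$. The matrix $A$ need not have full rank.

Write $e(z)=y(z)-\theta_\beta(A^\top z)$. Since $c_P\cdot A^\top z=Ac_P\cdot z$, equation \eqref{eq:gap} and the orthogonality of characters give
\begin{equation}\label{eq:bucket}
\Had y(w)=\sum_{P\in\K_\beta:\;Ac_P=w}\mu_P\;+\;\Had e(w)\qquad\text{for }w\ne0 .
\end{equation}
By Parseval's identity and Lemma~\ref{lem:gap},
\begin{equation}\label{eq:parseval}
\E\sum_w\Had e(w)^2=2^{-m}\sum_z\E\,e(z)^2\le\eta^2 .
\end{equation}

For $P\in\PP$, let $r_P\ge0$ be an upper quartile of the error of its vote. This means that
\begin{equation}\label{eq:quartile}
\Pr\big[\,|v_P-\mu_P|>r_P\bigm|P\in\K_\beta\big]\;\le\;\frac14\;\le\;
\Pr\big[\,|v_P-\mu_P|\ge r_P\bigm|P\in\K_\beta\big],
\end{equation}
where the probabilities are over all the randomness of a round. The numbers $r_P$ are used only in the analysis. They are not random, so the next lemma can be applied to a set that depends on the data.

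\begin{lem}[Accuracy of the votes]\label{lem:quartile}
If $\supp\mu\subseteq S\subseteq\PP$ and $|S|\le2M$, then $\sum_{P\in S}r_P^2\le8\cdot3^k\eta^2$.
\end{lem}

\begin{proof}
Fix $S$ and consider one round. Call $P\in S$ \emph{isolated} if $P\in\K_\beta$ and no other $Q\in(S\cup\{I\})\cap\K_\beta$ has the same bucket. Isolated terms occupy distinct nonzero buckets, and by \eqref{eq:bucket} each satisfies $v_P-\mu_P=\Had e(Ac_P)$.

Condition on any $\beta$ with $P\in\K_\beta$. There are at most $2M$ competitors $Q$. Each has $c_Q\ne c_P$, so $A(c_P+c_Q)$ is uniform on $\F_2^m$. Hence $P$ fails to be isolated with probability at most $2M/2^m\le1/8$. By \eqref{eq:visible} and \eqref{eq:quartile}, the event that $P$ is isolated and $|v_P-\mu_P|\ge r_P$ therefore has unconditional probability at least $3^{-k}(\frac14-\frac18)$. Summing over $P\in S$ and using \eqref{eq:parseval},
\[
\frac{3^{-k}}8\sum_{P\in S}r_P^2\;\le\;\E\sum_{P\text{ isolated}}(v_P-\mu_P)^2\;\le\;\E\sum_w\Had e(w)^2\;\le\;\eta^2.\qedhere
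\]
\end{proof}

\subsection{Combining the rounds}

The full protocol runs $L$ independent rounds with accuracy $\eta$, where
\[
L=\big\lceil8\cdot3^k\ln(D/\delta)\big\rceil,\qquad
\eta=\frac{\epsilon}{8\cdot3^{k/2}M^{1/p-1/2}} .
\]
For each $P\in\PP$, let $\tilde\mu_P$ be a median of the votes for $P$, or $0$ if there are none. The output $\hat\mu$ keeps the $M$ entries of $\tilde\mu$ of largest magnitude and sets the others to zero. We may assume $\epsilon\le M^{1/p}$, since otherwise the zero vector is accurate enough. In particular $\eta\le M$.

\begin{thm}[Main theorem]\label{thm:main}
Let $H$ be as in Definition~\ref{def:ham}. Let $1\le p\le2$, $0<\epsilon\le M^{1/p}$, $0<\delta<1$ and $\spam\le1/4$. With probability at least $1-\delta$, the output satisfies $\|\hat\mu-\mu\|_p\le\epsilon$. The protocol uses
\[
N_{\rm exp}=\OO\!\left(3^kM\log\frac D\delta\,\log^2\frac{3^kM^2}{\epsilon}\right)
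\]
independent non-adaptive phase estimation experiments. Their total evolution time and common step length are
\[
T=\OO\!\left(\frac{3^{3k/2}M^{1/p+1/2}}{\epsilon}\log\frac D\delta\right),\qquad
\tau=\Theta\!\left(\frac{\epsilon}{3^{k/2}M^{1/p+3/2}}\right).
\]
\end{thm}

\begin{proof}
\emph{The medians.} Fix $P\in\PP$, and call a vote for $P$ good if it lies within $r_P$ of $\mu_P$. Let $W_\ell$ be $1/2$, $2$ or $1$ according as round $\ell$ casts a good vote, a bad vote or no vote for $P$. With $q=\Pr[P\in\K_\beta]\ge3^{-k}$, equation \eqref{eq:quartile} gives
\[
\E W_\ell\le1-q+q\left(\tfrac34\cdot\tfrac12+\tfrac14\cdot2\right)=1-\tfrac q8 .
\]
If $\prod_\ell W_\ell<1$, then the good votes form a strict majority and $|\tilde\mu_P-\mu_P|\le r_P$. By independence and Markov's inequality,
\[
\Pr\Big[\prod_\ell W_\ell\ge1\Big]\le(1-q/8)^L\le\delta/D .
\]
So with probability at least $1-\delta$ we have $|\tilde\mu_P-\mu_P|\le r_P$ for all $P\in\PP$. Assume that this holds.

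\emph{The truncation.} Let $S=\supp\mu\cup\supp\hat\mu$, so that $|S|\le2M$. Among vectors with at most $M$ nonzero entries, $\hat\mu$ is closest to $\tilde\mu$ in $\ell^2$. As $\hat\mu$ and $\mu$ both vanish outside $S$, it follows that $\|(\hat\mu-\tilde\mu)_S\|_2\le\|(\mu-\tilde\mu)_S\|_2$. The triangle inequality and Lemma~\ref{lem:quartile} give
\[
\|\hat\mu-\mu\|_2\le2\|(\tilde\mu-\mu)_S\|_2\le2\Big(\sum_{P\in S}r_P^2\Big)^{1/2}\le2\sqrt8\cdot3^{k/2}\eta .
\]
By H\"older's inequality on $S$,
\[
\|\hat\mu-\mu\|_p\le(2M)^{1/p-1/2}\|\hat\mu-\mu\|_2\le8\cdot3^{k/2}M^{1/p-1/2}\eta=\epsilon .
\]

\emph{The cost.} All settings can be drawn before the first experiment. Lemma~\ref{lem:gap} is used $2^mL=\OO(3^kM\log(D/\delta))$ times, and substituting $\eta$ into its bounds gives $N_{\rm exp}$, $T$ and $\tau$.
\end{proof}

Since $1/(3\sqrt2)<1/4$, $3^{3/2}<9$ and $\log D\le k\log(3n+1)$, this implies \cite[Theorem~8]{MFPT24}.

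\subsection{Robustness to modeling errors}

Two extensions follow from the same proof. Neither is needed for Theorem~\ref{thm:main}.

First, suppose that the true Hamiltonian is $H+\sum_{Q\ne I}\nu_QQ$ with $\|\nu\|_1\le M$. The extra terms may be of any number and any weight. Lemma~\ref{lem:gap} uses only the $\ell^1$ norm of the coefficients, so we run it with $2M$ in place of $M$. The noise in \eqref{eq:bucket} gains the term $g(w)=\sum_{Q\in\K_\beta:\,Ac_Q=w}\nu_Q$. Expanding the square gives $\E\sum_wg(w)^2\le\|\nu\|_2^2+2^{-m}\|\nu\|_1^2$. Replacing $\Had e$ by $\Had e+g$ in the proof, we obtain with probability at least $1-\delta$
\[
\|\hat\mu-\mu\|_p\le\epsilon+8\cdot3^{k/2}M^{1/p-1/2}\Big(\|\nu\|_2+\frac{\|\nu\|_1}{4\sqrt M}\Big).
\]

Second, suppose that the SPAM channels drift, so that they also depend on the round and on the place of the experiment within it. Lemma~\ref{lem:gap} is unaffected, and the rounds remain independent. Define $r_P$, and apply Lemma~\ref{lem:quartile}, using a round with a uniformly random index. Then $L^{-1}\sum_\ell\E W_\ell\le1-q/8$, so $\prod_\ell\E W_\ell\le(1-q/8)^L$ by the inequality of arithmetic and geometric means. Theorem~\ref{thm:main} holds unchanged.

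\subsection{Computational complexity}

A round lists $\OO(M)$ strings of length $n$, performs one fast Hadamard transform of size $\OO(M)$, and adds at most $k$ columns of $A$ for each candidate term. Including the gap estimates, the medians and the truncation, the post-processing takes $\Ot(3^k(D+nM))$ arithmetic operations. No optimization problem has to be solved.

\section{Discussion}

The proof accounts for each factor in the evolution time. Separating the terms takes $\OO(M)$ gaps per round. Seeing every candidate often enough takes $\OO(3^k\log(D/\delta))$ rounds. Because the buckets share one noise budget, each gap needs only accuracy of order $3^{-k/2}\epsilon$ when $p=2$. H\"older's inequality supplies the remaining factor $M^{1/p-1/2}$.

The RIP gives more than the theorem asks for: a single measurement matrix that works for all sparse vectors and all bounded errors at once. We do not prove such uniformity. In Theorem~\ref{thm:main}, as in \cite[Theorem~8]{MFPT24}, the Hamiltonian and the SPAM model are given first and the protocol then draws its settings. That is why pairwise collision probabilities are enough.

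Our argument does not close the gap of $\sqrt M$ between the $\ell^1$ upper bound and the lower bound in \cite{MFPT24}. For a stronger lower bound in $\ell^2$, see \cite{ST26}.

\appendix

\section{The Hamiltonian reshaping error bound}\label{app:reshape}

\begin{proof}[Proof of Lemma~\ref{lem:reshape}]
For $P=\bigotimes_iP_i$ we have $\E_Q\,QPQ=\bigotimes_i\frac12(P_i+\sigma^{\beta_i}P_i\sigma^{\beta_i})$. This equals $P$ if $P\in\K_\beta$ and $0$ otherwise, so $\E_Q\,QHQ=H_\beta$.

Let $G$ be Hermitian with $\|G\|\le M$, and let $\rho$ be a state. The second derivative of $s\mapsto e^{-iGs}\rho\,e^{iGs}$ is a double commutator of trace norm at most $4M^2$. By Taylor's theorem,
\[
\big\|e^{-iG\tau}\rho\,e^{iG\tau}-\rho+i\tau[G,\rho]\big\|_1\le2M^2\tau^2 .
\]
Apply this to $G=QHQ$ and average over $Q$, and apply it also to $G=H_\beta$. The linear terms agree, so $\|\mathcal U(\rho)-e^{-iH_\beta\tau}\rho\,e^{iH_\beta\tau}\|_1\le4M^2\tau^2$ for every state $\rho$. Channels do not increase trace distance, so the errors of the $t/\tau$ steps add up to at most $4M^2t\tau$.
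\end{proof}

\section{The robust frequency estimation protocol}\label{app:freq}

\begin{proof}[Proof of Lemma~\ref{lem:freq}]
Let $Z_j$ be the complex number whose real and imaginary parts are the averages of the two batches at stage $j$. Starting from $\hat\theta_{-1}=0$, set
\[
\hat\theta_j=\hat\theta_{j-1}+\frac1{t_j}\arg\big(Z_je^{-i\hat\theta_{j-1}t_j}\big),
\]
where $\arg$ takes values in $(-\pi,\pi]$ and $\arg0=0$. Output $\hat\theta=\hat\theta_J$.

Say that stage $j$ fails if either average is more than $1/8$ from its mean. By Hoeffding's inequality this has probability at most $4e^{-300(J-j+1)/128}\le8^{-(J-j)}$. If the stage does not fail, both coordinates of $Z_j-e^{i\theta t_j}$ are at most $1/2$ in magnitude. Then $|Z_j-e^{i\theta t_j}|\le\sin(\pi/4)$, so $Z_j$ is nonzero and has phase $\theta t_j+\phi_j$ with $|\phi_j|\le\pi/4$.

Let $f$ be the first stage that fails. If none does, let $f=J+1$, with $t_{J+1}=2t_J$. We claim that $t_j|\hat\theta_{j-1}-\theta|\le\pi/2$ for all $j\le f$. For $j=0$ this follows from $t_0|\theta|\le1$. If it holds for some $j<f$, then $t_j(\theta-\hat\theta_{j-1})+\phi_j$ has magnitude at most $3\pi/4$, so it is the value of $\arg$ in the update. Hence $t_j(\hat\theta_j-\theta)=\phi_j$, which gives the claim for $j+1$.

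Whatever happens from stage $f$ on, stage $j$ moves the estimate by at most $\pi/t_j$. Therefore $|\hat\theta-\theta|\le\pi/(2t_f)+2\pi/t_f\le8/t_f$, and
\[
\E(\hat\theta-\theta)^2\le\frac{64}{t_J^2}\Big(\frac14+\sum_{j=0}^J4^{J-j}\,8^{-(J-j)}\Big)\le\frac{144}{t_J^2}.\qedhere
\]
\end{proof}

\end{document}
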